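\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rd}{R_{\mathrm{det}}}
\newcommand{\Rr}{R_{\mathrm{rand}}}
\DeclareMathOperator{\df}{def}

\title{Replicate or Restart: Sharp Memory Thresholds for Online Semi-Flexible Cloud Resource Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the semi-flexible model of a cloud, the CPU load of an application can be divided between its instances, but every instance occupies the full memory footprint of the application. We study this model when loads change online, rebalancing is free, and each start of an instance costs one unit. The offline optimum has $m$ identical machines with memory $Q$, and footprints are integers between $1$ and $Q$. The $m$ machines of the online algorithm are faster by a fixed factor $s>1$ and have $\beta\log_s Q$ times more memory.

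We find two sharp thresholds. Let $Q$ be fixed but large in terms of $s$ and $\beta$, and let $m$ grow. For $\beta<1/2$, the best deterministic competitive ratio is $2^{\Theta(m)}$, and the best randomized ratio against an oblivious adversary is between $\Omega(m)$ and $O(m\log m)$. For $\beta>1/2$, these ratios drop to $O(\log m)$ and $O(1)$, with constants depending on $Q$ and with no restriction on running time. At $\beta=1$, the deterministic ratio drops again, from at least $2^{Q^{\Omega(1)}}$ to $\Theta(\log Q)$. For $\beta>1$, an autoscaler, a scheduler and a load balancer working as separate layers are optimal up to a constant factor.
\end{abstract}

\section{Introduction}

A cloud has two ways of responding to a change in demand. The load balancer can redirect queries between running instances, which is almost free. Alternatively, the autoscaler and the scheduler can start new instances, which is slow and expensive. The more instances are kept running, the more changes the load balancer absorbs alone, but each of them holds memory.

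Przybylski, \.Zuk and Rzadca~\cite{PZR} proposed the semi-flexible model to study this exchange of memory for balance, and to measure the gain from integrating the three layers. They analyze a single load vector that is known in advance. A deployed resource manager, however, faces a sequence of load vectors and should follow it with few starts. This dynamic problem was posed by Kimbrel et al.~\cite{KSST} and has been addressed by heuristics~\cite{KSST,Tang}.

In this paper, we determine how much memory an online resource manager needs to compete with a clairvoyant one. On one machine the problem is a form of caching, where twice the memory gives a constant competitive ratio~\cite{ST,Young}. One might expect that a constant factor more memory and CPU does the same for a cluster. We show that it does not. If a machine holds up to $Q$ instances and the online machines are $s$ times faster, then the critical memory factor is $\frac12\log_s Q$.

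Our contributions are listed below. They concern a fixed $s>1$, a memory factor $\beta\log_sQ$, a large fixed $Q$ and a growing number $m$ of machines. Theorem~\ref{thm:main} gives the precise statement.
\begin{itemize}
\item For $\beta<1/2$, every deterministic algorithm has a ratio exponential in $m$, and every randomized one has a ratio at least linear in $m$, however closely its layers cooperate. For $\beta<1$, the deterministic ratio is at least $2^{Q^{\Omega(1)}}$ (Sect.~\ref{sec:lower}).
\item For $\beta>1$, we give a deterministic $O(\log Q)$-competitive algorithm whose autoscaler ignores the placement and whose scheduler ignores the loads (Sect.~\ref{sec:layers}). Integration, randomization and further memory can improve it only by a constant factor.
\item For $\beta>1/2$, we give a randomized algorithm with a ratio independent of $m$, and a deterministic one with ratio $O(\log m)$. For $\beta<1/2$, we nearly match the lower bounds (Sect.~\ref{sec:learn}). These algorithms settle what is possible online; we do not claim that they are efficient.
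\end{itemize}

The two thresholds have a simple origin. About $\log_sQ$ instances per application are needed to serve \emph{all} requests with small individual loads, while two random instances serve \emph{almost all} of them. Hence, wherever the optimum keeps two instances, it can hide their location, and the algorithm must keep $\log_sQ$. Wherever the optimum keeps one instance, the requests leak information. Our main technical step shows that this information can be used with very few changes of the placement.

\section{Problem description}
\label{sec:pd}

There are $m$ identical machines, each with memory capacity $Q\in\mathbb Z_+$ and with CPU capacity scaled to $1$. The supply of applications is unbounded. Application $i$ has a known integer memory requirement $1\le q_i\le Q$. A \emph{request} is a finitely supported vector $p\ge0$ of CPU loads. We write $p(X)=\sum_{i\in X}p_i$, and similarly $q(X)$.

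A \emph{placement} $G$ is a set of \emph{instances} $(i,j)$, where $i$ is an application and $j\in[m]$ is a machine. It has \emph{memory factor} $\alpha$ if $\sum_{i:(i,j)\in G}q_i\le\alpha Q$ for each $j$. It is \emph{proper} if it has memory factor $1$. It \emph{serves $p$ at speed $s$} if each $p_i$ can be divided between the instances of $i$ so that no machine receives more than $s$.

An application is \emph{confined} to $V\subseteq[m]$ if all its instances lie in $V$. Let $G[V]$ be the set of such applications. By the max-flow min-cut theorem, the least total load that must be removed from $p$ for $G$ to serve the rest at speed $s$ is
\begin{equation}
\df_s(G,p)=\max_{V\subseteq[m]}\bigl(p(G[V])-s|V|\bigr).
\label{eq:hall}
\end{equation}

The input is a finite sequence $p^1,p^2,\dots$ of requests, each of which is served at speed $1$ by some proper placement. In particular, each has total load at most $m$, so only sets with $|V|<m/s$ can make \eqref{eq:hall} positive. After seeing $p^t$, an online algorithm chooses a placement $G_t$ with memory factor $\alpha$ that serves $p^t$ at speed $s$. Its cost is the number of starts, $\sum_t|G_t\setminus G_{t-1}|$, where $G_0=\emptyset$. We denote by $\OPT$ the least offline cost with $\alpha=s=1$.

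\begin{example}
Let $m=Q=2$, and take three applications with unit memory requirements. Each request gives load $1$ to two of them. If every application has one instance, then two of them share a machine, and requesting that pair forces a start. Now put the first application on machine~1, the second on machine~2, and the third on both. This placement serves all three pairs, so it never has to change.
\end{example}

An algorithm is \emph{$R$-competitive} if its expected cost on every fixed input is at most $R\cdot\OPT$ plus a term independent of the input. Let $\Rd$ and $\Rr$ be the infima of such $R$ over deterministic and randomized algorithms. Finally, let
\[
\beta^*(s)=\int_0^1\frac{\ln s}{\ln(s/z)}\,dz .
\]
This function increases with $s$ and tends to $1$, and $\beta^*(2)\approx0.525$.

\begin{theorem}
\label{thm:main}
Fix $s>1$ and $\beta>0$. For every $Q\ge Q_0(s,\beta)$, the following holds for speed $s$, memory factor $\alpha=\beta\log_sQ$ and all sufficiently large $m$.
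\begin{enumerate}
\item[(a)] If $\beta<1/2$, then $\Rd=2^{\Theta(m)}$ and $\Omega(m)\le\Rr\le O(m\log m)$.
\item[(b)] If $1/2<\beta<1$, then $\Rr=O(1)$ and $\Rd=O(\log m)$. Moreover, $\Rd\ge2^{Q^{\kappa_0}}$ for some $\kappa_0=\kappa_0(s,\beta)>0$. If also $\beta<\beta^*(s)$, then $\Rd=\Theta(\log m)$.
\item[(c)] If $\beta>1$, then $\Rd$ and $\Rr$ are $\Theta(\log Q)$. The upper bound holds for every $m$, and the lower bound holds even with unlimited memory.
\end{enumerate}
The hidden constants depend on $s,\beta,Q$ in (a) and (b), and only on $s,\beta$ in (c). All lower bounds hold with $q_i=1$.
\end{theorem}

We use the inequalities of McDiarmid and of Efron and Stein, and the following consequence of \cite[Thm.~6.12]{BLM}. Let $Z\ge0$ be a function of independent random variables. It is \emph{self-bounding} if there are functions $Z^{(\nu)}$, not depending on the $\nu$-th variable, with $0\le Z-Z^{(\nu)}\le1$ and $\sum_\nu(Z-Z^{(\nu)})\le Z$. Binomial variables are an example. Every self-bounding $Z$ satisfies
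\begin{equation}
\Pr[Z\ge t]\le(e\,\E Z/t)^t\quad\text{for all }t>0.
\label{eq:poisson}
\end{equation}

\section{Too Little Memory: Lower Bounds}
\label{sec:lower}

In this section all $q_i=1$, $Q$ is large, and $m$ is large in terms of $Q$. Each construction works from any state of the algorithm, so repeating it removes the additive term in the definition of competitiveness.

We need one more tail bound. Let $X$ be a sum of $\ell$ indicators, any $j$ of which are all $1$ with probability at most $\rho^j$. If $\ell\rho\le at$ with $0<a<1$, then $\E a^{-X}\le(1+\rho(1/a-1))^\ell\le e^{t(1-a)}$. Hence
\begin{equation}
\Pr[X\ge t]\le e^{-t\psi(a)},\qquad\psi(a)=a-1-\ln a>0.
\label{eq:chernoff}
\end{equation}

\subsection{A hard request for every sparse placement}

Given an integer $w$, let $p^S$ be the request with load $1/w$ on each application of $S$, and zero elsewhere.

\begin{lemma}
\label{lem:hard}
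For $s>1$ and $0<b<1$ there are $\lambda,\zeta\in(0,1)$ and $\kappa\in(0,1/2)$ with the following property. Let $1\le w\le Q^\kappa$, and let $I$ be a set of $n\ge Qm/3$ applications that have at most $bn\log_sQ$ instances in a placement $H$. Then there is $S\subseteq I$ with $|S|\le\lambda wm$ such that every placement serving $p^S$ at speed $s$ has at least $\zeta m$ instances of $S$ outside $H$.
\end{lemma}

\begin{proof}
Choose $\lambda<1$ so that $x=\lambda^3/s$ satisfies $b\log_s(1/x)<1$, and write this number as $1-2\kappa$. Put each machine into $V$ independently with probability $x$. By convexity, the expected number of applications of $I$ confined to $V$ is at least $nx^{b\log_sQ}=nQ^{2\kappa-1}$. The probability that $|V|>\lambda^2m/s$ tends to $0$ with $m$. Thus some $V$ with $|V|\le\lambda^2m/s$ confines at least $nQ^{2\kappa-1}/2\ge wm$ applications of $I$.

Let $S$ consist of $\lfloor\lambda wm\rfloor$ of them. Their load is at least $\lambda m-1$, and $V$ can process at most $\lambda^2m$. The rest must go to instances outside $H$, each of which takes at most $1$. So $\zeta=\lambda(1-\lambda)/2$ works.
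\end{proof}

We call $p^S$ a \emph{hard request} for $H$.

\subsection{Below the first threshold}

\begin{lemma}
\label{lem:two}
For each $\lambda\in(0,1)$ there is an integer $w$, depending only on $\lambda$, with the following property. Let $|I|=\lfloor Q/2\rfloor m$ and $\gamma=1/(4eQ^2)$. There is a random proper placement which, for each fixed $S\subseteq I$ with $|S|\le\lambda wm$, fails to serve $p^S$ at speed $1$ with probability at most $3e^{-\gamma m}$.
\end{lemma}

\begin{proof}
The function $\psi(\lambda x)/\ln(e^2/x)$ is continuous and positive on $(0,1]$, and it tends to $1$ as $x\to0$. Choose $w\ge2$ with $w\psi(\lambda x)\ge\ln(e^2/x)$ on $(0,1]$.

Let $G$ be the union of two independent uniformly random assignments of $I$, each with $\lfloor Q/2\rfloor$ applications per machine. If $|V|=v=xm$, any $j$ applications of $I$ are all confined to $V$ with probability at most $x^{2j}$. There are at most $(e/x)^v$ such sets $V$.

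For $0<x\le\gamma$, the probability that one of them confines $2v$ applications of $I$ is at most
\[
(e/x)^v\tbinom{|I|}{2v}x^{4v}\le(eQ^2x)^v\le4^{-v}.
\]
So, with probability at least $2/3$, every $V$ with $|V|\le\gamma m$ confines at most $w|V|$ applications of $I$. Call this event $\mathcal E$.

Now fix $S$. By \eqref{eq:chernoff} with $a=\lambda x$, a given $V$ confines at least $wv$ members of $S$ with probability at most $(x/e^2)^v$. The sum over all $V$ with $v>\gamma m$ is at most $2e^{-\gamma m}$. By \eqref{eq:hall}, the placement $G$ conditioned on $\mathcal E$ is as required.
\end{proof}

\begin{lemma}
\label{lem:low}
If $\beta<1/2$, then $\Rd=2^{\Omega(m)}$ and $\Rr=\Omega(m)$. With unlimited memory, $\Rr\ge\frac1{12}\log_sQ$.
\end{lemma}

\begin{proof}
Fix $b\in(2\beta,1)$. Take $\lambda,\zeta$ from Lemma~\ref{lem:hard}, and $w,I,\gamma$ from Lemma~\ref{lem:two}. For large $Q$, Lemma~\ref{lem:hard} applies to every placement of the algorithm.

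Against a deterministic algorithm, issue $T=\lfloor e^{\gamma m}/4\rfloor$ requests, each hard for the current placement. This costs the algorithm at least $T\zeta m$. By Lemma~\ref{lem:two} and a union bound, one proper placement serves all $T$ requests, so $\OPT\le Qm$.

For randomized algorithms, let $\ell=\lceil2Q/\gamma\rceil$. Let $T=\Omega(m)$ be the largest integer with $N=(2\ell)^T\le e^{\gamma m/2}/3$. Draw $N$ independent placements $G^1,\dots,G^N$ from Lemma~\ref{lem:two}. At least $\ell$ of them fail on a given $S$ with probability at most $(3Ne^{-\gamma m})^\ell\le e^{-Qm}$. There are at most $2^{Qm/2}$ sets $S$. We can thus fix the placements so that fewer than $\ell$ of them fail on each $S$ with $|S|\le\lambda wm$.

Let $J_0=[N]$. For $t=1,\dots,T$, let $J_t$ be a uniformly random subset of $J_{t-1}$ of size $|J_{t-1}|/(2\ell)$. Stage $t$ of the input lists, in a fixed order, all $p^S$ with $|S|\le\lambda wm$ that are served at speed $1$ by every $G^j$, $j\in J_t$. The placement indexed by $J_T$ serves the whole input, so $\OPT\le Qm$.

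Condition on the coins of the algorithm and on $J_0,\dots,J_{t-1}$. This fixes its placement before stage $t$, and a hard request for it. With probability at least $1/2$, none of the placements failing on this request remains in $J_t$. The request then appears in stage $t$, and the stage costs at least $\zeta m$. The expected total cost is at least $T\zeta m/2$. As the input is independent of the coins, $\Rr=\Omega(m)$.

With unlimited memory, use the same input with $b=1/2$, and with a fresh set $I$ in each repetition. Count all starts of applications of $I$, whenever they occur. Suppose that before every stage this count is at most $\frac12|I|\log_sQ$ with probability at least $1/2$. Then the argument above gives an expected final count of at least $T\zeta m/4=\Omega(m^2)$. Otherwise the expected count is at least $\frac14|I|\log_sQ$. In both cases it is at least $\frac1{12}Qm\log_sQ$.
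\end{proof}

\subsection{Between the thresholds}

\begin{lemma}
\label{lem:expQ}
If $1/2<\beta<1$, then $\Rd\ge2^{Q^{\kappa_0}}$ for some $\kappa_0=\kappa_0(s,\beta)>0$.
\end{lemma}

\begin{proof}
Fix $b\in(\beta,1)$, and let $k=\lceil\beta Q/b\rceil$. Apply Lemma~\ref{lem:hard} to $km$ applications with $w=\lfloor Q^\kappa\rfloor$; note that $k+w\le Q$. Issue a long sequence of hard requests. Each costs the algorithm at least $\zeta m$.

An offline solution permanently keeps a uniformly random assignment with $k$ applications per machine. If more than $w$ applications of a machine are requested, the excess ones get temporary instances on machines with fewer than $w$. As $|S|\le wm$, every machine can be left with at most $w$ applications to serve, and memory suffices. By \eqref{eq:chernoff}, the expected cost per request is at most $Qme^{-w\psi(\lambda)}$. Hence $\Rd\ge\zeta e^{w\psi(\lambda)}/Q\ge2^{Q^{\kappa/2}}$.
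\end{proof}

\begin{lemma}
\label{lem:logm}
If $\beta<\beta^*(s)$, then $\Rd=\Omega(\log m)$.
\end{lemma}

\begin{proof}
We use $Qm$ applications, and requests that give load $1$ to a set $S$. A \emph{cell} of weight $a$ consists of $Q$ disjoint sets $A_1,\dots,A_Q$ of $a$ applications each. The adversary keeps the applications partitioned into cells, starting with one cell of weight $m$. The invariant is that each past request meets each cell in nothing or in exactly one whole set $A_h$. Give each cell $a$ machines, and put one application of every $A_h$ on each of them. This proper placement serves all past requests, so $\OPT\le Qm$.

A new request $S$ will take $0$ or $a$ applications from a cell of weight $a$. In the latter case, let $a_h=|S\cap A_h|$, and split the cell into cells with the nonzero weights among $a_1,\dots,a_Q$. The $h$-th of them takes $S\cap A_h$, and $a_h$ members of $A_g\setminus S$ for each $g\ne h$. This preserves the invariant. During $\lfloor\frac12\log_Qm\rfloor$ requests there are at most $\sqrt m$ cells. It remains to make each request cost $\Omega(m)$.

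Sort the cells increasingly by the average number of instances that their applications have in the algorithm's placement. Lay them out on $[0,1]$ as intervals of length $a/m$, and let $u(z)\log_sQ$ be the average of the cell at $z$. Then $\int_0^1u\le\beta$. Fix $\lambda<1$, depending only on $s$ and $\beta$, with
\[
\beta<\int_{1-\lambda}^1\frac{\lambda\ln s}{\ln(s/(\lambda z))}\,dz.
\]
Some $z\ge1-\lambda$ has $u(z)\le\lambda\ln s/\ln(1/x)\le1$, where $x=\lambda z/s$. Call a cell \emph{weak} if its average is at most $u(z)\log_sQ$ and its weight is at least $m^{1/4}$. Weak cells have total weight at least $zm-m^{3/4}$.

Put each machine into $V$ independently with probability $x$. By convexity, the number of confined applications in a weak cell has mean at least $Qa\cdot Q^{-\lambda}\ge2a$. Its variance is $O(a)$, because the cell has $O(a)$ instances and each shares its machine with at most $\alpha Q$ others. By Chebyshev's inequality, this number is at least $a$ with probability $1-O(m^{-1/4})$. Whenever it is, put $a$ confined applications of the cell into $S$. Then
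\[
\E(|S|-s|V|)\ge zm-\lambda zm-o(m)\ge(1-\lambda)^2m-o(m).
\]
Fix an outcome attaining this bound. Serving $S$ requires at least $|S|-s|V|$ new instances.
\end{proof}

\section{Enough Memory: A Layered Algorithm}
\label{sec:layers}

We first build a fixed pattern of instances that serves every request. The online problem then becomes a caching problem.

\subsection{Pages and tables}

We cut application $i$ into \emph{pages} $(i,1),(i,2),\dots$, each of \emph{size} $q_i$. Under a request $p$, page $(i,h)$ has load $\min\{3,\max\{0,p_i-3(h-1)\}\}$. It is \emph{requested} if this load is positive. In that case, any placement serving $p$ at speed $1$ has at least $3h-2\ge h$ instances of $i$.

A \emph{table} has parameters $\varepsilon\in(0,1]$ and $d\in\mathbb Z_+$. Its $k$-th \emph{class} is meant for sizes in $(Q(1+\varepsilon)^{-k-1},Q(1+\varepsilon)^{-k}]$. For each class, we concatenate $2Qd$ permutations of $[m]$ and cut the result into $2Qm$ \emph{slots} of $d$ consecutive entries. There are $Km$ slots in total, where $K=2Q(1+\lfloor\log_{1+\varepsilon}Q\rfloor)$. Storing a page in a slot gives its application an instance on every machine of the slot. Duplicate instances are merged.

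Stored pages always occupy an initial segment of the slots of their class. If class $k$ holds $n_k$ pages, a machine occurs at most $dn_k/m+1$ times in their slots. Thus pages of total size $M\le2Qm$ fit in the table, and the memory they use on any machine is at most
\begin{equation}
(1+\varepsilon)\,dM/m+2Q/\varepsilon.
\label{eq:mem}
\end{equation}
A table is \emph{$(\gamma,L)$-expanding} if every $V$ with $|V|\le\gamma m$ contains at most $|V|/L$ whole slots.

\begin{lemma}
\label{lem:table}
Let $L\in\mathbb Z_+$, $d\ge L+2$ and $4e^{L+1}KL^2\gamma^{d-L-1}\le1$. Then a $(\gamma,L)$-expanding table exists.
\end{lemma}

\begin{proof}
Choose the permutations independently and uniformly. Let $v=xm$ with $0<x\le\gamma$, and let $u=\lfloor v/L\rfloor+1$. Some set of $v$ machines contains $u$ slots with probability at most
\[
\tbinom mv\tbinom{Km}ux^{du}\le\Bigl(\frac ex\Bigr)^{Lu}\Bigl(\frac{eKL}x\Bigr)^ux^{du}\le(4L)^{-u}.
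\]
Each $u$ arises from at most $L$ values of $v$, so the total failure probability is at most $1/3$.
\end{proof}

We use two kinds of tables.
\begin{itemize}
\item A \emph{full table for speed $\sigma>1$} has $\gamma=1/\sigma$, $L=6$ and $d=D:=7+\lceil\log_\sigma(144e^7K)\rceil$. For fixed $\varepsilon$ and $\sigma$, we have $D=(1+o(1))\log_\sigma Q$ as $Q\to\infty$. If $|V|\le m/\sigma$, the pages whose slots lie in $V$ carry load at most $|V|/2$.
\item A \emph{reserve table for speed $s-\sigma>0$} has $\varepsilon=1$, $L=\lceil3/(s-\sigma)\rceil$, $d=L+2$ and $\gamma=1/(4e^{L+1}KL^2)$. By \eqref{eq:mem}, it has memory factor $\alpha_0=4d+2$, which is independent of $Q$. By \eqref{eq:hall}, it serves at speed $s-\sigma$ any request for stored pages with total load at most $(s-\sigma)\gamma m$.
\end{itemize}

\subsection{The algorithm}

The autoscaler is the file caching algorithm \textsc{Landlord}~\cite{Young}. For files with integer sizes and arbitrary fetch costs, \textsc{Landlord} with a cache of size $k$ is $k/(k-h+1)$-competitive against an optimal cache of size $h\le k$. We run it on pages with unit fetch costs and $k=\lfloor(1+\varepsilon)Qm\rfloor$. The scheduler mirrors the cache in a full table for speed $s$ (Alg.~\ref{alg:layers}).

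\begin{algorithm}
\caption{Serving a request $p$ when $\beta>1$}
\label{alg:layers}
\begin{algorithmic}
\While{some requested page is not cached}
\State Pass this page to \textsc{Landlord} \Comment{Autoscaler}
\For{each evicted page} \Comment{Scheduler}
\State Remove it, and close the gap (if any) with
\State \quad the last page of its class
\EndFor
\State Store the new page in the first free slot of its class
\EndWhile
\State Divide $p$ by a maximum flow \Comment{Load balancer}
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:layers}
For every $m$, Alg.~\ref{alg:layers} serves all requests at speed $s$, has memory factor $(1+\varepsilon)^2D+2/\varepsilon$, and is $(4D/\varepsilon)$-competitive.
\end{lemma}

\begin{proof}
Whenever the optimum has $d_i$ instances of $i$, let an offline cache hold pages $(i,1),\dots,(i,d_i)$. This cache has size at most $Qm$, contains all requested pages, and makes at most $\OPT$ fetches, however often these pages are repeated. Hence \textsc{Landlord} makes at most $(2/\varepsilon)\OPT$ fetches, up to an additive term. In particular, the loop ends. Each fetch or eviction causes at most $D$ starts, and evictions do not outnumber fetches. The memory bound is \eqref{eq:mem}. Finally, the load confined to a set $V$ with $|V|<m/s$ is at most $|V|/2$, so $p$ is served by \eqref{eq:hall}.
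\end{proof}

\section{Learning the Placement}
\label{sec:learn}

For $\beta<1$, a full table with all pages does not fit, and the algorithm has to learn from past requests. We first reduce the problem to counting complete rebuilds of the placement. We then treat constant memory factors, and finally $\beta>1/2$. Hidden constants in this section may depend on everything except $m$ and the input.

\subsection{Reduction to a frozen problem}

The \emph{frozen problem} has parameters $\sigma>1$, $\delta>0$ and $\theta\in(0,1]$. A strategy is given a set $I$ of $n$ applications and integers $r_i\ge1$, $i\in I$. There is a hidden placement $G^*$, made of a proper placement $G^*_0$ and at most $\theta m$ extra instances, in which each $i\in I$ has at least $3r_i-2$ instances. Consequently,
\begin{equation}
n\le\textstyle\sum_{i\in I}r_iq_i\le2Qm.
\label{eq:size}
\end{equation}
Requests are supported on $I$, satisfy $p_i\le3r_i$, and are served by $G^*$ at speed $1$. After seeing $p$, the strategy must hold a placement $H$ with $\df_\sigma(H,p)\le\delta m$. Each placement it adopts, including the first, counts as one \emph{rebuild}.

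\begin{lemma}
\label{lem:reduce}
Let $1<\sigma<s$. Take $\gamma$ and $\alpha_0$ from the reserve table, let $\delta=\min\{(s-\sigma)\gamma/4,\,1/(2s)\}$, and fix $\theta\in(0,1]$. Suppose that a strategy with memory factor $\alpha'$ makes at most $X$ rebuilds in expectation. Then there is an $O(X)$-competitive algorithm with speed $s$ and memory factor $\alpha'+\alpha_0$. It is deterministic if the strategy is.
\end{lemma}

\begin{proof}
Cut the input greedily into \emph{phases}. A phase continues as long as one proper placement with at most $\theta m$ extra instances serves all its requests at speed $1$. After the first request of a phase, and up to and including the first request of the next, the optimum starts more than $\theta m$ instances; otherwise the phase would continue. So there are at most $1+\OPT/(\theta m)$ phases.

The algorithm empties a reserve table when a phase begins, and stores each page there when it is first requested in the phase. These pages have total size at most $2Qm$, so this costs $O(m)$ per phase.

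We restart the strategy at the first request of a phase, and whenever more than $\delta m$ pages have been added since the last restart. At a restart, $r_i$ is the number of stored pages of $i$, and $I=\{i:r_i\ge1\}$. There are at most $1+2Q/\delta$ restarts per phase. The strategy receives the truncated loads $\min\{p_i,3r_i\}$. This is an instance of the frozen problem, where $G^*$ is a placement serving the whole phase. It does not depend on the algorithm's coins.

Truncation removes load at most $3\delta m$, and the strategy serves all but $\delta m$ of the rest at speed $\sigma$. The reserve table serves the remaining load of at most $4\delta m$ at speed $s-\sigma$. We use the union of the two placements. A rebuild costs at most $\alpha'Qm$, so a phase costs $O(Xm)$ in expectation.
\end{proof}

From now on, $\delta$ is as in Lemma~\ref{lem:reduce}.

\subsection{Constant memory factor}

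\begin{lemma}
\label{lem:const}
For $\theta=\delta/2$ and memory factor $1$, there is a deterministic strategy with $2^{O(m)}$ rebuilds, and a randomized one with $O(m\log m)$ expected rebuilds.
\end{lemma}

\begin{proof}
There are $N\le(n+1)^{Qm}$ proper placements of $I$. Such a placement \emph{survives} while $\df_1\le\theta m$ on all requests so far. The restriction of $G^*_0$ to $I$ always survives, since each extra instance carries load at most $1$.

The randomized strategy orders the placements at random and holds the first survivor. List the placements by the time of their elimination. The $j$-th from the end is held only if it comes first in the random order among the last $j$. This has probability $1/j$, so at most $1+\ln N$ rebuilds are expected.

The deterministic strategy keeps its placement until a request gives $\df_1>2\theta m$, and then moves to any survivor. By \eqref{eq:hall}, $\df_1$ is $1$-Lipschitz in the $\ell_1$ norm of $p$. Thus the requests that cause moves are pairwise more than $\theta m$ apart. They lie in an $\ell_1$ ball of radius $m$ in $\mathbb R^n$, so by comparing volumes there are at most $(1+2/\theta)^n$ of them.
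\end{proof}

\subsection{Bundles and sampled placements}

Let $\beta>1/2$. Choose $\varepsilon\in(0,1)$ and $\sigma\in(1,s)$ with
\begin{equation}
\varepsilon+(1+\varepsilon)(\tfrac12+5\varepsilon)\log_\sigma s<\beta.
\label{eq:eps}
\end{equation}
Set $\theta=\varepsilon$, $c=\lceil\ln(2/\varepsilon)\rceil$ and $d=5+\lceil\log_\sigma(24e^5c)\rceil$. None of these depends on $Q$. As before, $Q$ is large and $m$ is large in terms of $Q$.

A \emph{bundle} is a possibly empty set $C\subseteq\{i\in I:r_i=1\}$ with $q(C)\le Q$. It has at most $Q$ members, and its load is at most $3Q$. It is \emph{alive} if $p(C)\le1$ for all requests so far, including the current one. For a vector $y\ge0$ indexed by bundles and a nonempty $B\subseteq I$, let $y[B]=\sum_{C\supseteq B}y_C$, and write $y[i]$ for $y[\{i\}]$. We call $y$ a \emph{cover} if $y[i]\le1$ for all $i$, and
\begin{equation}
\textstyle\sum_{i\in I}r_iq_i(1-y[i])\le(\tfrac12+2\varepsilon)Qm.
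\label{eq:cover}
\end{equation}
Let $Y$ be the set of covers that are supported on alive bundles and have $\sum_Cy_C=m$. This set is convex and compact, and it shrinks over time.

\begin{lemma}
\label{lem:nonempty}
The set $Y$ is never empty.
\end{lemma}

\begin{proof}
Take the applications of $I$ that have exactly one instance in $G^*$, with that instance in $G^*_0$. They have $r_i=1$, and grouping them by machine gives $m$ alive bundles. Let $y$ count these bundles. An application with at least two instances has at least $\max\{2,3r_i-2\}\ge2r_i$ of them. Such applications contribute at most $(1+\varepsilon)Qm/2$ to \eqref{eq:cover}. Those whose only instance is an extra one contribute at most $\varepsilon Qm$.
\end{proof}

Let $z$ be a cover whose nonempty bundles have total mass at most $Qm$. We construct a random placement $H(z)$ in three steps.
\begin{enumerate}
\item Draw $cQm$ independent \emph{samples}. A sample consists of a bundle and, independently, $d$ independent uniform machines. The bundle is \emph{drawn from $z$}: it equals each nonempty $C$ with probability $z_C/(Qm)$, and is empty otherwise. Put the bundle on the machines of its sample.
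\item Discard every sample using a machine on which step~1 put more than $\varepsilon Q\log_sQ$ units of memory.
\item For each $i\in I$ that is in no remaining sample, store its $r_i$ pages in a full table for speed $\sigma$.
\end{enumerate}

\begin{lemma}
\label{lem:memory}
With probability at least $4/5$, the placement $H(z)$ has memory factor $\beta\log_sQ-\alpha_0$.
\end{lemma}

\begin{proof}
Application $i$ is missed in step~1 with probability at most $e^{-cz[i]}\le1-z[i]+e^{-c}$. By \eqref{eq:size} and \eqref{eq:cover}, the pages of missed applications have expected total size at most $(\frac12+3\varepsilon)Qm$. One sample changes this size by at most $Q$. By McDiarmid's inequality, it exceeds $(\frac12+4\varepsilon)Qm$ with probability $e^{-\Omega(m)}$.

The sampled bundles have expected total size $c\sum_iq_iz[i]\le2cQm$. Conditioned on one sample, the others put at most $2cdQ$ units of memory on any given machine in expectation. By Markov's inequality, that sample is discarded with probability at most $2cd^2/(\varepsilon\log_sQ-1)$, which tends to $0$ with $Q$. For large $Q$, the discarded bundles therefore have total size at most $\varepsilon Qm$ with probability at least $9/10$.

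If both bounds hold, step~3 stores pages of total size at most $(\frac12+5\varepsilon)Qm$. By \eqref{eq:mem}, the memory factor is at most $\varepsilon\log_sQ+(1+\varepsilon)(\frac12+5\varepsilon)D+2/\varepsilon$. Now apply \eqref{eq:eps}.
\end{proof}

A sample is \emph{inside} $V$ if all its machines lie in $V$. Let $U_V$ be the union of the bundles of such samples, whether discarded or not. An application confined to $V$ either belongs to $U_V$, or has all its pages in slots contained in $V$. Hence $\df_\sigma(H(z),p)\le\delta m$ follows from
\begin{equation}
p(U_V)\le|V|/2+\delta m\quad\text{whenever }1\le|V|\le m/\sigma.
\label{eq:goal}
\end{equation}
Both strategies verify this with the next lemma.

\begin{lemma}
\label{lem:union}
Let $Z_V$, $V\subseteq[m]$, be self-bounding functions of the samples that are nondecreasing in $V$. Suppose that $\E Z_V\le3cx^dm$ whenever $x=|V|/m\ge\delta$. Then, with probability $1-o(1)$, we have $Z_V\le(|V|+\delta m)/4$ for all $V$ with $1\le|V|\le m/\sigma$.
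\end{lemma}

\begin{proof}
Let $v=xm$ with $\delta\le x\le1/\sigma$. By \eqref{eq:poisson} and the choice of $d$, some $V$ of size $v$ has $Z_V\ge v/4$ with probability at most
\[
(e/x)^v(12ecx^{d-1})^{v/4}=(12e^5cx^{d-5})^{v/4}\le2^{-v/4}.
\]
The sum over $v\ge\delta m$ is $o(1)$. For a smaller $V$, use a superset of size $\lceil\delta m\rceil$.
\end{proof}

\subsection{A deterministic strategy}

The strategy holds a sample of the most spread-out cover. A request can defeat this sample only by killing a constant fraction of the cover.

\begin{lemma}
\label{lem:det}
For $\beta>1/2$, there is a deterministic strategy with memory factor $\beta\log_sQ-\alpha_0$ and $O(\log m)$ rebuilds.
\end{lemma}

\begin{proof}
At a rebuild, choose $y\in Y$ maximizing the entropy of the distribution $\pi=y/m$. Call a vector $\bar p\in\{0,1/Q,2/Q,\dots,3\}^I$ \emph{mild} if the bundles with $\bar p(C)>1$ have $y$-mass at most $\eta m$. The constant $\eta>0$ is chosen below.

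Consider $H(y)$, and let $Z_V$ count the samples inside $V$ that have a nonempty bundle. This variable is binomial with mean at most $cx^dm$, so Lemma~\ref{lem:union} applies. For a mild $\bar p$, the number of sampled bundles with $\bar p(C)>1$ is binomial with mean at most $c\eta m$. By \eqref{eq:poisson}, it reaches $\delta m/(6Q)$ with probability at most $(6eQc\eta/\delta)^{\delta m/(6Q)}$. Choose $\eta$ so small that the sum of these probabilities over at most $(3Q+1)^{2Qm}$ mild vectors is $o(1)$. Some outcome then avoids all these events and satisfies the conclusions of Lemmas~\ref{lem:memory} and~\ref{lem:union}. The strategy adopts such an outcome.

Given a request $p$, round it down to a grid vector $\bar p$. Suppose that $\bar p$ is mild. Bundles with $\bar p(C)\le1$ have $p(C)\le2$, and the other sampled bundles carry at most $\delta m/2$ in total. So $p(U_V)\le2Z_V+\delta m/2$, and \eqref{eq:goal} holds. If $\bar p$ is not mild, the strategy rebuilds. The new cover uses only alive bundles, so $\bar p$ becomes mild.

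Let $\pi'$ be the new distribution. The request has killed more than $\eta$ of the mass of $\pi$, so $\pi(\operatorname{supp}\pi')<1-\eta$. Also, $\pi'$ was feasible when $\pi$ was chosen. First-order optimality of $\pi$ gives $-\sum_C\pi'_C\ln\pi_C\le\mathrm{Ent}(\pi)$. Therefore
\[
\mathrm{Ent}(\pi)-\mathrm{Ent}(\pi')\ge\sum_C\pi'_C\ln\frac{\pi'_C}{\pi_C}\ge\ln\frac1{1-\eta}\ge\eta.
\]
The entropy lies between $0$ and $Q\ln(n+1)=O(\log m)$, which bounds the number of rebuilds.
\end{proof}

\subsection{A randomized strategy}

To remove the factor $\log m$, we must keep a placement even after most bundles of its cover have died. We will show that only sets of applications that occur together with constant mass matter. To track them, let $\varphi(y)=(y[B])_{B\ne\emptyset}$, with the Euclidean norm. For $y\in Y$,
\begin{equation}
\|\varphi(y)\|^2\le\textstyle\sum_{B\ne\emptyset}y[B]\le2^Qm.
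\label{eq:norm}
\end{equation}
Covers with close vectors $\varphi$ may have disjoint supports. Still, after a little noise is added, their samples are interchangeable.

\begin{lemma}
\label{lem:smooth}
Let $f\colon2^I\to\mathbb R$ change by at most $3$ when one element is added. Let $\Xi$ contain each $i\in I$ independently with probability $\xi\in(0,1)$, and let $\tilde f(X)=\E f(X\cup\Xi)$. If bundles $W$ and $W'$ are drawn from $z$ and $z'$, then for every $X\subseteq I$,
\[
|\E\tilde f(X\cup W)-\E\tilde f(X\cup W')|\le\frac{3\sqrt n\,\|\varphi(z)-\varphi(z')\|}{\xi^{Q/2}\,Qm}.
\]
\end{lemma}

\begin{proof}
Let $\chi_i=(\mathbf 1_{i\in\Xi}-\xi)/\sqrt{\xi(1-\xi)}$. Expand $f(X\cup\Xi)=\sum_Ba_B\prod_{i\in B}\chi_i$ in the orthonormal basis of products. By the Efron--Stein inequality, $\sum_{B\ne\emptyset}a_B^2=\operatorname{Var}f(X\cup\Xi)\le9n$.

Forcing a set $C$ into $\Xi$ makes $\chi_i$ equal to $\omega=\sqrt{(1-\xi)/\xi}$ for $i\in C$, and leaves the other $\chi_i$ independent with mean zero. So $\tilde f(X\cup C)=\sum_{B\subseteq C}a_B\omega^{|B|}$, and
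\[
\E\tilde f(X\cup W)=a_\emptyset+\frac1{Qm}\sum_{1\le|B|\le Q}a_B\,\omega^{|B|}z[B].
\]
Subtract the same identity for $z'$. The claim follows from $\omega^{|B|}\le\xi^{-Q/2}$ and the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}
\label{lem:rand}
For $\beta>1/2$, there is a randomized strategy with memory factor $\beta\log_sQ-\alpha_0$ and $O(1)$ expected rebuilds.
\end{lemma}

\begin{proof}
Let $\xi=\delta^d/(6Q)$. We choose $\tau>0$ small in terms of $\xi$ and $Q$, and then $\eta>0$ small in terms of all previous constants. Neither depends on $m$.

\emph{Epochs.} At the first request of an epoch, let $y$ minimize $\|\varphi(y)\|$ over $Y$. A new epoch begins when the minimum of $\|\varphi\|^2$ over $Y$ exceeds $\|\varphi(y)\|^2+\eta m$. By \eqref{eq:norm}, there are at most $1+2^Q/\eta$ epochs, and they do not depend on the coins.

Fix an epoch. Let $F$ be the set of its requests, and let $y'$ be a minimizer at its last request. As $\varphi(y)$ is the shortest vector of a convex set containing $\varphi(y')$,
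\begin{equation}
\|\varphi(y')-\varphi(y)\|^2\le\|\varphi(y')\|^2-\|\varphi(y)\|^2\le\eta m.
\label{eq:close}
\end{equation}

\emph{The placement.} Join distinct $i,j\in I$ by an edge if $y[\{i,j\}]\ge\tau$. This graph has maximum degree at most $Q/\tau$. Hence it has at most $Mn$ connected sets of size at most $Q$, where $M=M(Q,\tau)$. Split every bundle $C$ into the connected components of the subgraph that it induces, and give each component the mass $y_C$. Call the resulting vector $z$. Since $z[i]=y[i]$, it is a cover, and its mass is at most $Qm$.

For a connected $B$ we have $z[B]=y[B]$. Any other $B$ contains a nonadjacent pair, so $0\le z[B]\le y[B]<\tau$. By \eqref{eq:norm} and \eqref{eq:close},
\begin{equation}
\|\varphi(z)-\varphi(y')\|\le\bigl(\sqrt{\tau2^Q}+\sqrt\eta\bigr)\sqrt m.
\label{eq:zclose}
\end{equation}
The strategy draws $H(z)$ when the epoch begins. It draws again, independently, whenever the current draw violates the memory bound or has $\df_\sigma>\delta m$ on the current request. We show that, with probability at least $1/2$, a draw respects the memory bound and satisfies \eqref{eq:goal} for all $p\in F$ at once. An epoch then needs at most two draws in expectation.

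\emph{Dead bundles.} Call a bundle \emph{dead} if it is not alive at the last request of the epoch. A dead $B$ has $y'[B]=0$. Moreover, $z$ is supported on connected sets, and $z_B\le y[B]$. By \eqref{eq:close} and the Cauchy--Schwarz inequality, dead bundles have $z$-mass at most $\sqrt{Mn\cdot\eta m}\le m\sqrt{2QM\eta}$. For small $\eta$, Markov's inequality shows that at most $\delta m/(6Q)$ samples have dead bundles, with probability at least $9/10$. These bundles then carry at most $\delta m/2$ under any request.

\emph{The other bundles.} Let $f(X)=\max_{p\in F}p(X)$. Let $Z_V$ be the value of $f$ on the union of the non-dead bundles sampled inside $V$. Omitting one sample decreases $Z_V$ by at most $1$. If $p$ attains the maximum, the decrease is also at most the load under $p$ of the applications that only this sample contributes. These loads sum to at most $Z_V$. So $Z_V$ is self-bounding, and it is nondecreasing in $V$.

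Let $x=|V|/m\ge\delta$. As $f$ is monotone, $\E Z_V\le\E\tilde f(U_V)$. Replace the sampled bundles, one at a time, by bundles drawn from $y'$. A replacement matters only if its sample is inside $V$, which has probability $x^d$. By Lemma~\ref{lem:smooth} and \eqref{eq:zclose}, all $cQm$ replacements together change $\E\tilde f(U_V)$ by at most
\[
cx^dm\cdot3\xi^{-Q/2}\sqrt{2Q}\,\bigl(\sqrt{\tau2^Q}+\sqrt\eta\bigr)\le cx^dm,
\]
provided that $\tau$ and $\eta$ are small.

After the replacements, every bundle has load at most $1$ under every $p\in F$. The expected number of nonempty bundles inside $V$ is at most $cx^dm$, because $y'$ has mass $m$. The noise $\Xi$ adds at most $3\xi n\le\delta^dm\le cx^dm$ in expectation. Altogether, $\E Z_V\le3cx^dm$, and Lemma~\ref{lem:union} applies.

With probability at least $4/5-1/10-o(1)\ge1/2$, the memory bound holds and every $p\in F$ satisfies
\[
p(U_V)\le Z_V+\delta m/2\le|V|/4+3\delta m/4
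\]
whenever $1\le|V|\le m/\sigma$. This implies \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), use Lemma~\ref{lem:low}, and Lemmas~\ref{lem:reduce} and~\ref{lem:const} with $\sigma=(1+s)/2$; note that $1+\alpha_0\le\beta\log_sQ$ for large $Q$. For (b), the upper bounds follow from Lemmas~\ref{lem:reduce}, \ref{lem:det} and~\ref{lem:rand}, and the lower bounds are Lemmas~\ref{lem:expQ} and~\ref{lem:logm}. For (c), use Lemma~\ref{lem:layers} with $(1+\varepsilon)^2<\beta$, and the last claim of Lemma~\ref{lem:low}.
\end{proof}

\section{Related Work}

We discuss related placement and paging problems first, and then the sources of our techniques.

For the static semi-flexible model, \cite{PZR} proves NP-hardness and solves the case of equal requirements. The controllers of \cite{KSST,Tang} handle changing demands with load-independent memory and try to make few placement changes. They are evaluated experimentally.

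The closest theoretical model is paging with multiple caches~\cite{VM}, where each batch of $m$ requests must be matched to $m$ caches. It corresponds to unit memory requirements and integer loads. That work gives a negative worst-case result without augmentation, and then turns to stochastic inputs. We know of no earlier result that identifies the memory needed for a ratio independent of $m$.

Paging with heterogeneous slots~\cite{Chrobak} also has an exponential gap between deterministic and randomized ratios, but there a request restricts the slots that may serve it. A logarithmic threshold appears in set-associative caches~\cite{Bender}; it concerns the size of hash buckets, with no limit on throughput. Recent competitive algorithms for serving mixtures of experts~\cite{Huang,DAmbrosio} choose how many replicas each expert has. Our lower bounds come instead from the choice of which applications share a machine.

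Replication along an expander is used in \cite{UW} to simulate shared memory. Lemmas~\ref{lem:hard} and~\ref{lem:table} adapt the standard degree bounds for dispersers~\cite{RT}. That two random copies balance a fixed demand is known from \cite{SEK,DistCache}, and Lemma~\ref{lem:two} is a version of this fact with exponentially small failure probability. Following a random survivor goes back to metrical task systems~\cite{BLS}. Sampling configurations and treating the uncovered items separately is the scheme of \cite{BCS}. The entropy inequality in Lemma~\ref{lem:det} is due to Csisz\'ar~\cite{Csiszar}. Lemmas~\ref{lem:smooth} and~\ref{lem:rand} use the biased Fourier expansion and Lindeberg's replacement method~\cite{ODonnell}.

\section{Conclusions}

We studied semi-flexible allocation under changing loads, for a fixed speed $s>1$, large $Q$ and many machines. Below the memory factor $\frac12\log_sQ$, no online resource manager has a ratio sublinear in $m$. Above it, a randomized manager that learns from the loads has a ratio independent of $m$. Above $\log_sQ$, three separate deterministic layers achieve the optimal order $\log Q$.

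Several questions remain open. We do not treat the boundary values $\beta=1/2$ and $\beta=1$. For $\beta<1/2$, our randomized bounds differ by a factor of $\log m$. For $1/2<\beta<1$ with $\beta\ge\beta^*(s)$, we do not know whether the deterministic ratio grows with $m$. The constants of Sect.~\ref{sec:learn} grow very quickly with $Q$. Lemma~\ref{lem:expQ} shows that rapid growth is unavoidable for deterministic algorithms, but it may be avoidable for randomized ones. Finally, our randomized lower bound uses exponentially long inputs, so it does not exclude better guarantees over short horizons.

\end{document}
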